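# Machine Coaching with Knowledge-Base Hypotheses: Tight Exponential Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine coaching [Michael, 2019], a machine keeps a knowledge base of prioritized rules and revises it when a human objects to its explanations. This paper determines the worst-case number of mistakes that such a machine must make, up to lower-order terms in the exponent. Suppose that the human holds $t$ linearly ordered rules, that contexts and ties in the advice protocol are chosen adversarially, and that the machine may ask unlimited follow-up questions about the contexts it has seen. The optimal number of mistakes then lies between $2^{t-O(\sqrt{t\log t})}$ and $2^t+t$. The lower bound is unconditional, and holds even if the machine knows every rule in advance. The number drops to $O(t^2)$ if no two atoms with conflicting rules depend on each other, but two such atoms already make it exponential. In the PAC setting, an efficient conformant learner that outputs a knowledge base, may choose its own contexts, and works under every tie-breaking exists if and only if NP = RP.

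## 1 Keeping Coached Knowledge Readable

A coached machine is meant to be inspectable. What it has learned is a list of rules with priorities, and the explanations it gives are the arguments that this list produces. Michael [2019] formalizes coaching through a protocol with four kinds of advice. His Theorem 4.3 states that linearly ordered knowledge bases are efficiently learnable under this protocol, with ties between pieces of advice broken arbitrarily. The learner in the proof sketch keeps a knowledge base, and updates it until it passes sufficiently many consecutive tests.

The usual route from such a loop to an efficiency guarantee is a polynomial bound on the number of updates. This paper asks for the best bound over all ways of updating a knowledge base. Call an atom *contested* if the human has rules both for it and against it. We obtain four results.

1. With adversarial contexts and tie-breaking, and free follow-up questions, the optimal mistake bound for $t$ linearly ordered rules is $(2\pm o(1))^t$ (Theorems 4.4 and 4.6).
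2. In the same setting, $t(t+1)/2$ mistakes suffice if each strongly connected component of the rules' dependency graph has at most one contested atom. With two contested atoms in the entire knowledge base, $2^{t/2-5}-1$ mistakes can be forced (the same theorems).
3. If the machine may invent its own contexts, its mistakes and its questions about invented contexts still total $2^{\Omega(t)}$ in the worst case (Theorem 4.8).
4. Under Michael's PAC definition, with active queries allowed, efficient learning with knowledge-base hypotheses is equivalent to NP = RP (Theorem 4.9).

Thus Michael's Theorem 4.3, read with the hypothesis class that its proof uses, fails unless NP = RP. Its statement does not name a hypothesis class, and our lower bounds do not concern other representations.

All the lower bounds use one natural tie-breaking rule: the coach tries the kinds of advice in the order the protocol lists them, and argues back with its strongest counterargument. The machine's knowledge base may have any size, use any rules, and have non-linear priorities.

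## 2 Hidden Priorities via Mutual Support

Consider a phone assistant whose user holds these rules, with $r_1$ and $r_2$ ranked highest:

- $r_1$: if workday and silenced then busy
- $r_2$: if workday and busy then silenced
- $r_3$: if in a meeting then busy
- $r_4$: if lunchtime then not busy
- $r_5$: if in the library then silenced
- $r_6$: if expecting a call then not silenced

On a workday, the user has a lunchtime meeting in the library while expecting a call. If $r_3$ outranks $r_4$, the user concludes *busy*, and then *silenced*. If $r_5$ outranks $r_6$, the user concludes *silenced*, and then *busy*. Either way, the accepted arguments use exactly $r_1,r_2,r_3,r_5$. A rule that loses its own contest is reinstated once its opponent is defeated by another rule.

An assistant that ranks $r_4$ above $r_3$, and $r_6$ above $r_5$, concludes nothing. A dialogue follows.

> **User:** You left out that a meeting makes me busy.
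>
> *(The assistant asks for the other missing rules, and receives them.)*
>
> **Assistant:** Could I also argue that you are not busy, since it is lunchtime?
>
> **User:** No. In the library my phone is silenced, and on a workday that means I am busy.

The user would say this whichever of the two priorities they hold. The assistant now has the complete explanation, yet it knows only that *at least one* of two priorities must be reversed.

Priorities therefore behave like Boolean variables, and contexts like clauses. A knowledge base must commit to an assignment. We shall build an unsatisfiable set of almost $2^t$ clauses in which each possible user violates just one. Every knowledge base violates some clause, and learning that the user satisfies that clause rules out at most one user.

## 3 Machine Coaching as Proper Learning

Keeping a knowledge base is a form of proper learning, and our arguments draw on that literature. Eliminating one target per counterexample is the adversary argument of Angluin [1988]. Unsatisfiable sets of examples without small unsatisfiable subsets are the general obstacle to proper query learning [Hegedüs, 1995; Hellerstein et al., 1996]. Our NP-hardness proof follows the method of Pitt and Valiant [1988]. The contribution here is to produce these obstacles inside a protocol that lets the learner extract whole explanations and counterarguments, and to determine how large they can be.

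Learning an order properly is not hard in itself. If each counterexample names a misordered pair, then $\Theta(t\log t)$ rounds are necessary and sufficient [Alon et al., 2026]. Braverman et al. [2026] show that proper learning of a finite class needs few rounds when labelled counterexamples are generated symmetrically, for instance at random. In line with this, our unconditional bounds use adversarial contexts, while our bound for random contexts is computational.

The closest result on rule priorities is by Governatori et al. [2012], who show that it is NP-complete to decide whether a conclusion of a defeasible theory can be obtained by changing its priorities. There the rules are fixed and there is no teacher. Here the machine may add and drop rules, and may question a coach who holds a solution. Coaching itself has been evaluated empirically with algorithmic coaches [Markos et al., 2022]. We know of no earlier published lower bound on its number of mistakes.

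## 4 The Cost of Keeping a Knowledge Base

**Arguments.** We use the framework of Michael [2019]. Write $\bar\ell$ for the complement of a literal $\ell$. A *context* $x$ is a finite consistent set of literals. A *rule* $\varphi\rightsquigarrow\tau$ has a finite, possibly empty, conjunction of literals as its body and a literal as its head. Rules *conflict* if their heads are complementary.

A *knowledge base* $\kappa=\langle\varrho,\succ\rangle$ is a finite set of rules with an irreflexive antisymmetric relation on conflicting pairs. It is *linear* if it comes with a total order on $\varrho$ whose restriction to conflicting pairs is $\succ$. Its *dependency graph* has an edge from each atom in the body of a rule to the atom of that rule's head.

An *argument* for $\tau$ in $x$ under $\varrho$ is an inclusion-minimal pair $\langle x',\varrho'\rangle$, with $x'\subseteq x$ and $\varrho'\subseteq\varrho$, from which modus ponens derives $\tau$. Its rule with head $\tau$, if any, is its *crown*. Every rule of an argument is the crown of a sub-argument. An argument for $\tau$ *attacks* an argument containing a rule $r$ with head $\bar\tau$ if $\tau\in x$, or if its own crown $b$ satisfies $r\not\succ b$.

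A set of arguments *defends* an argument if it attacks all of that argument's attackers. Let $G_0=\emptyset$, and let $G_{i+1}$ consist of the arguments defended by $G_i$. The *grounded model* $G=\bigcup_i G_i$ has no internal attacks and contains exactly the arguments that it defends [Dung, 1995]. Write $I_\kappa(x)$ for its set of conclusions. The set $\tilde\sigma_\kappa(x)$ of rules appearing in it is the *explanation* of $\kappa$ in $x$, and is computable in polynomial time [Michael, 2019, Theorem 4.2].

We first describe the grounded model in terms of literals. Descriptions of this kind are familiar from defeasible logic and ASPIC+ [Governatori et al., 2004; Lehtonen et al., 2024], and we prove the one we need.

Let $S\supseteq x$ be a set of literals. An argument is *$S$-live* if none of its rules has a head whose complement is in $S$. A rule is *$S$-live* if it is the crown of an $S$-live argument. A rule $r$ with head $\ell$ *wins over $S$* if $\ell,\bar\ell\notin S$, the body of $r$ lies in $S$, and $r\succ b$ for every $S$-live rule $b$ with head $\bar\ell$.

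**Lemma 4.1** *Let $\kappa$ be any knowledge base, and let $I=I_\kappa(x)$.*

*(a) $I$ is consistent and contains $x$. The arguments not attacked by $G$ are exactly the $I$-live ones.*

*(b) An argument is in $G$ if and only if the heads of all its rules are in $I$.*

*(c) If $x\subseteq S\subseteq I$ and $r$ wins over $S$, then the head of $r$ is in $I$.*

*(d) $I\setminus x$ has a listing $\ell_1,\ell_2,\dots$ in which each $\ell_i$ is the head of a rule of $\tilde\sigma_\kappa(x)$ that wins over $x\cup\{\ell_1,\dots,\ell_{i-1}\}$.*

**Proof:** Arguments without rules are unattacked, so $x\subseteq I$. An attack on a sub-argument is an attack on the whole, so each $G_i$ is closed under sub-arguments.

(a) An argument attacked by $G$ is clearly not $I$-live. Conversely, let $B$ contain a rule $r$ with head $\bar\ell$, where $B_0\in G$ concludes $\ell$. Either $B_0$ attacks $B$, or $r$ has priority over the crown of $B_0$. In the second case the sub-argument of $B$ with crown $r$ attacks $B_0$, by antisymmetry. So $G$ attacks that sub-argument, and hence $B$.

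If $I$ contained complementary literals, one would lie outside $x$. Its argument in $G$ would have a crown and would not be $I$-live, giving an attack within $G$.

(b) Necessity follows from closure under sub-arguments. For sufficiency, an attacker concludes the complement of a literal of $I$. This conclusion is not in $x$, so the attacker has a crown and is not $I$-live. By (a), $G$ attacks it.

(c) Suppose the head $\ell$ of $r$ is not in $I$. Arguments in $G$ for the body of $r$, together with $r$, contain an argument $B$ with crown $r$ and all other heads in $I$. Attacks on the other rules are answered as in (b). Since $\bar\ell\notin x$, an attacker on $r$ has a crown $b$ with $r\not\succ b$. It is therefore not $S$-live, and so not $I$-live. Thus $G$ defends $B$, contradicting $\ell\notin I$.

(d) Order the literals by the first $i$ for which $G_i$ has an argument for them. Break ties by the least number of rules in such an argument. Let $B\in G_{i+1}$ be such a least argument for $\ell$, with crown $r$, and let $S$ consist of $x$ and the predecessors of $\ell$. Then $S$ contains the body of $r$ and every conclusion of $G_i$, and contains neither $\ell$ nor $\bar\ell$. No $S$-live argument is attacked by $G_i$, so none attacks $B$. Hence $r$ wins over $S$. □

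In particular, $\tilde\sigma_\kappa(x)$ is determined by $\varrho$, $x$ and $I$. Conversely, $I$ consists of $x$ and the heads of $\tilde\sigma_\kappa(x)$.

**Advice.** A *question* is a context $x$ with a proposed set of rules $y$. The protocol makes the following advice available to a human who holds $\kappa$:

- *unrecognized*: a rule of $y\setminus\varrho$;
- *superfluous*: a rule of $y$ that is in no argument in $x$ under $y$;
- *incomplete*: a rule $r\in\tilde\sigma_\kappa(x)\setminus y$ that is in an argument in $x$ under $y\cup\{r\}$;
- *indefensible*: the rules of a *counterargument*, meaning an argument in $x$ under $\varrho$ that attacks an argument under $y$ and is not attacked by $G$.

A *coach* for $\kappa$ is a function $f(x,y)$ that returns some available advice, or ✓ if there is none.

The *canonical coach* for a linear $\kappa$ uses the first available kind of advice in this list. Among counterarguments it prefers those whose conclusion is in $x$. If there are none, it prefers those with the highest-ranked crown. All remaining ties are broken alphabetically.

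**Lemma 4.2** *For every coach, $f(x,y)$ is ✓ if and only if $y=\tilde\sigma_\kappa(x)$. Moreover, $\tilde\sigma_\kappa(x)$ can be found with at most $|\varrho|+1$ questions about $x$.*

**Proof:** Put $y^*=\tilde\sigma_\kappa(x)$. If $y^*\not\subseteq y$, take a smallest argument in $G$ with a rule outside $y$. Only its crown lies outside $y$, so *incomplete* advice is available.

Thus ✓ implies $y^*\subseteq y\subseteq\varrho$. It also implies that each rule of $y$ lies in an argument under $y$, and that $G$ defends this argument. Hence $y=y^*$.

Now let $y\subseteq y^*$ have no superfluous rule. By Lemma 4.1(b), all arguments under $y$ are in $G$, so only *incomplete* advice can be available. The reply is therefore ✓ if $y=y^*$, and a further rule of $y^*$ otherwise. Adding that rule creates no superfluous rule, so we reach $y^*$ from $y=\emptyset$. □

**Definition 4.1** *A session consists of rounds. In each round the machine holds an arbitrary knowledge base $h$. The environment, which sees $h$, presents a context $x$. The machine receives $f(x,\tilde\sigma_h(x))$, and makes a* mistake *if this is not ✓. It may then ask finitely many follow-up questions about contexts presented so far, and replace $h$. Its memory and computation are unrestricted.*

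*Let $M(t)$ be the least mistake bound that a deterministic machine achieves over all linear knowledge bases with at most $t$ rules, all their coaches, and all environments.*

**Priorities as variables.** We now generalize the example of Section 2. Take a grid of cells $[w]\times[N]$, with $w\ge2$ rows and $N\geq 2$ columns. For each row $j$, with indices modulo $w$, introduce the rules

$$\alpha_c:\ a_c\rightsquigarrow p_j\quad(c\text{ a cell of row }j),\qquad\quad \beta_j:\ d_j\rightsquigarrow\neg p_j,$$

and the two *links*

$$m\wedge p_{j-1}\rightsquigarrow p_j,\qquad\quad \neg m\wedge\neg p_{j-1}\rightsquigarrow\neg p_j .$$

There are $w(N+3)$ rules, and the contested atoms are $p_1,\dots,p_w$.

A set $A$ of cells defines a linear knowledge base $\kappa_A$. The links come first, in a fixed order, and we call them *top rules*. Next come the $\alpha_c$ with $c\in A$, then the $\beta_j$, and then the remaining $\alpha_c$, each group in a fixed order. Conversely, for any knowledge base $h$, let $A_h$ be the set of cells $c=(j,u)$ such that $h$ contains $\alpha_c$ and $\beta_j$ and gives $\alpha_c$ priority over $\beta_j$.

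We use two kinds of *clause* $K$, each with a set $C$ of cells.

- In a *positive* clause, $C$ is a single cell or meets at least two rows. A set $A$ satisfies it if $C\cap A\ne\emptyset$.
- In a *negative* clause, $C$ consists of at least two cells of one column. A set $A$ satisfies it if $C\not\subseteq A$.

The context $x_K$ contains $a_c$ for each $c\in C$, and $d_j$ for each row $j$ that meets $C$. It also contains $m$ if $K$ is positive, and $\neg m$ if $K$ is negative. Put $\lambda_j=p_j$ in the first case and $\lambda_j=\neg p_j$ in the second.

**Lemma 4.3** *Let $K$ be a clause, and let $x=x_K$.*

*(a) If $A$ satisfies $K$, then $I_{\kappa_A}(x)=x\cup\{\lambda_1,\dots,\lambda_w\}$. Hence $\tilde\sigma_{\kappa_A}(x)$ is a set $y_K$ that does not depend on $A$.*

*(b) The canonical coaches of all $\kappa_A$ with $A$ satisfying $K$ give the same reply to every question about $x$.*

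*(c) If a knowledge base $h$ contains every $\beta_j$ and has $\tilde\sigma_h(x)=y_K$, then $A_h$ satisfies $K$.*

**Proof:** (a) No link with a head $\bar\lambda_j$ is live, since it needs the opposite value of $m$. If $K$ is positive, take $c\in C\cap A$, in row $j$. The only live opponent of $\alpha_c$ is $\beta_j$, so $\alpha_c$ wins over $x$. If $K$ is negative, take $c\in C\setminus A$, in row $j$. The only live opponent of $\beta_j$ is $\alpha_c$, so $\beta_j$ wins over $x$.

The links now win for $\lambda_{j+1},\lambda_{j+2},\dots$ in turn. By Lemma 4.1(c) all the $\lambda_j$ are concluded, and consistency excludes every other head.

(b) Let $I$ be the common set of conclusions. The first three kinds of advice depend only on $\varrho$, $x$, $y$ and $y_K$. Suppose none is available, so that $y\subseteq\varrho$. The counterarguments are the $I$-live arguments that attack an argument under $y$.

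If an argument has its conclusion in $x$, or has a top rule as its crown, then whether it is a counterargument does not depend on $A$. So if there is a counterargument of either sort, the canonical reply does not depend on $A$.

Otherwise, let $B$ be a counterargument for some $A$ satisfying $K$. Its conclusion is on a contested atom and $B$ is $I$-live, so it concludes some $\lambda_j$. No $I$-live argument for $\lambda_j$ has a top crown, since that argument would attack whatever $B$ attacks. But if $C$ met a row other than $j$, following the links from that row would give such an argument.

Hence $K$ is positive, $C=\{c\}$ lies in row $j$, and the crown of $B$ is $\alpha_c$. For every $A$ satisfying $K$, this rule is below the top rules and above $\beta_j$. So $B$ is a counterargument for all such $A$, and the replies again agree.

(c) Equal explanations give equal conclusions. By Lemma 4.1(d) for $h$, some $r\in y_K$ with a head $\lambda_j$ wins over $x$ in $h$. Its body lies in $x$, so it is not a link.

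If $K$ is positive, then $r=\alpha_c$ with $c\in C$. The rule $\beta_j$ is $x$-live in $h$, so $c\in A_h$.

If $K$ is negative, then $r=\beta_j$, and row $j$ contains a cell $c\in C$. Either $h$ lacks $\alpha_c$, or $\alpha_c$ is $x$-live and $\beta_j$ has priority over it. By antisymmetry, $c\notin A_h$. □

Part (c) holds however many other rules $h$ has. Our first theorem uses it with a large unsatisfiable set of clauses.

**Theorem 4.4** *Against canonical coaches, every deterministic machine can be forced to make*

*(a) $2^{t-O(\sqrt{t\log t})}$ mistakes, on a linear knowledge base with at most $t$ rules;*

*(b) $2^{t/2-5}-1$ mistakes, for every even $t\ge10$, on a linear knowledge base with $t$ rules and two contested atoms.*

*All bodies have at most two literals, and the machine may be told the rules in advance. Randomized machines can be forced to make at least half as many mistakes in expectation.*

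**Proof:** Let $w=2k$. Call a set of cells a *target* if it has exactly $k$ cells in each column and contains $(1,1)$ and $(2,2)$. The number of targets is

$$T=\tfrac14\binom{2k}{k}^N .$$

Let $\Phi$ consist of:

- the positive clauses $\{(1,1)\}$ and $\{(2,2)\}$;
- every negative clause with $k+1$ cells;
- for each target, the positive clause formed by its complement.

These complements meet at least two rows. For $k\ge2$ this holds within each column, and for $k=1$ they contain $(2,1)$ and $(1,2)$.

*Each clause of $\Phi$ is violated by at most one target.* All targets satisfy the first two groups. A target violates the complement of a target $A$ only if it is contained in $A$, and so equals $A$.

*No set satisfies $\Phi$.* A set satisfying the first two groups has at most $k$ cells per column and extends to a target. It violates the complement of that target.

It follows that every knowledge base $h$ has a clause $K(h)\in\Phi$ with $\tilde\sigma_h(x_{K(h)})\neq y_{K(h)}$. Otherwise $h$ would contain every $\beta_j$, because $\beta_j\in y_K$ for each negative $K$ meeting row $j$. Lemma 4.3(c) would then show that $A_h$ satisfies $\Phi$.

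The environment presents $x_{K(h)}$ whenever the machine holds $h$. Define a *reference run* by answering every question about $x_K$ with the common reply of Lemma 4.3(b). By Lemma 4.2, every round of this run is a mistake.

The first $i$ rounds involve at most $i$ clauses, and at least $T-i$ targets satisfy all of them. For each such target $A$, the first $i$ rounds against the canonical coach of $\kappa_A$ coincide with the reference run. Taking $i=T-1$ gives a target with at least $T-1$ mistakes.

The average over targets is at least $\sum_{i=1}^{T-1}(T-i)/T=(T-1)/2$. This holds for each fixing of a randomized machine's coins, so some target attains it in expectation.

For (b), take $w=2$ and $N=t/2-3$, so that $T=2^{t/2-5}$. For (a), take $w=2\lceil\sqrt{t\log_2 t}\,\rceil$ and $N=\lfloor t/w\rfloor-3$, for large $t$. Since $\binom{w}{w/2}\ge 2^w/(w+1)$,

$$\log_2T\ \ge\ t-4w-\frac tw\log_2(w+1)-2\ =\ t-O(\sqrt{t\log t}).\qquad\square$$

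**A matching learner.** There are $t!$ orders of $t$ rules, so one might expect a still larger lower bound. There are, however, only $2^t$ ways for an order to go wrong.

A *pattern* is a nonempty set of pairs $(b,P)$, where $b$ is a rule and $P$ is a nonempty set of rules conflicting with $b$. The heads of the rules $b$ must be on distinct atoms. An order *realizes* the pattern if it puts each $b$ above every rule of the corresponding $P$.

**Lemma 4.5** *Let $\kappa=\langle\varrho,\succ\rangle$ and $h=\langle\varrho',\succ'\rangle$ be linear, with $\varrho'\subseteq\varrho$ and $\tilde\sigma_h(x)\ne\tilde\sigma_\kappa(x)$. With any coach for $\kappa$, at most $|\varrho|+2$ questions about $x$ and polynomial time suffice to find a rule of $\varrho\setminus\varrho'$, or a pattern over $\varrho'$ that $h$ realizes and $\kappa$ does not. Moreover:*

*(i) If $I_h(x)\supseteq I_\kappa(x)$, any pattern found has the form $\{(r,\{b\})\}$.*

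*(ii) If each strongly connected component of the dependency graph of $\kappa$ has at most one contested atom, any pattern found is a single pair.*

**Proof:** Obtain $y^*=\tilde\sigma_\kappa(x)$ and $I=I_\kappa(x)$ by Lemma 4.2. We are done unless $y^*\subseteq\varrho'$, so assume this. Put $J=I_h(x)$. By Lemma 4.1(b), $J=I$ would give equal explanations. Two cases remain.

*Case 1: $J\not\subseteq I$.* Take the first literal $\ell\notin I$ in the listing of Lemma 4.1(d) for $h$. It is the head of a rule $r$ that wins in $h$ over a set $S\subseteq I$.

Ask about $y^*\cup\{r\}$. This set is contained in $\varrho$ and strictly contains $y^*$. It has no superfluous rule, since $x$ and $y^*$ derive the body of $r$ but not its head. The reply is therefore an $I$-live counterargument $B$.

An $I$-live argument cannot conclude the complement of a literal of $I$, so $B$ attacks on $r$. As $\bar\ell\notin x$, it has a crown $b$, and $b\succ r$ by linearity. If $B$ has a rule outside $\varrho'$, we are done. Otherwise $b$ is $S$-live in $h$, so $r\succ' b$. The pattern $\{(r,\{b\})\}$ is as required. Only this case can occur under the hypothesis of (i).

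*Case 2: $J\subsetneq I$.* For an atom $v$, let $U(v)$ consist of $v$ and the atoms with a path to $v$ in the dependency graph of $h$. Among the atoms of $I\setminus J$, choose $v$ with $U=U(v)$ smallest. Let $P_\ell$ be the set of rules of $h$ with head $\ell$ and body contained in $J$. Let $L$ be the set of $\ell\in I\setminus J$ whose atom is in $U$ and for which $P_\ell\ne\emptyset$.

For $\ell\in L$, neither $\ell$ nor $\bar\ell$ is in $J$. By Lemma 4.1(c), the highest rule of $P_\ell$ in $h$ does not win over $J$. So $h$ has a $J$-live rule $b_\ell$ with head $\bar\ell$ that it ranks above all of $P_\ell$. We output $\{(b_\ell,P_\ell):\ell\in L\}$. It remains to show that $L\neq\emptyset$ and that $\kappa$ does not realize this pattern.

In the listing for $\kappa$, take the first $\ell\in I\setminus J$ whose atom is in $U$. Let $r\in y^*\subseteq\varrho'$ be its rule, winning over the set $S$. Every literal of $S$ whose atom is in $U$ belongs to $J$. The atoms in the body of $r$ are in $U$, so $r\in P_\ell$ and $\ell\in L$. A $J$-live argument of $h$ with crown $b_\ell$ involves only atoms of $U$, so it is also $S$-live. It is an argument under $\varrho$ too, and hence $r\succ b_\ell$.

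For (ii), the atom $v'$ of any literal in $L$ has $U(v')\subseteq U$, with equality by the choice of $v$. So $v'$ is in the strongly connected component of $v$. It is also contested, which gives $|L|=1$. □

**Theorem 4.6** *Let $\kappa$ be a linear knowledge base with $t$ rules, unknown to the machine. For every coach and every environment:*

*(a) A deterministic machine makes at most $2^t+t$ mistakes. Hence*

$$2^{t-O(\sqrt{t\log t})}\le M(t)\le 2^t+t .$$

*(b) If each strongly connected component of the dependency graph has at most one contested atom, a deterministic machine makes at most $t(t+1)/2$ mistakes, using polynomial time per round.*

*Both machines ask at most $t+2$ follow-up questions per mistake.*

**Proof:** (a) The machine applies Lemma 4.5 after each mistake. It holds the rules found so far, in any order that realizes none of the patterns found so far. The order of $\kappa$ shows that one exists. Each mistake then yields a new rule or a new pattern.

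Consider an atom with $e\ge1$ rules for it and $e'\ge1$ rules against it. A pattern either omits the atom or chooses one pair for it. Since $e\le2^{e-1}$ and $e'\le2^{e'-1}$, the number of options is

$$1+e\,(2^{e'}-1)+e'(2^{e}-1)\le2^{e+e'} .$$

Multiplying over the contested atoms gives at most $2^t$ patterns.

(b) We use the standard demotion scheme for decision lists (cf. [Helmbold et al., 1990]). Each rule gets level 1 when found, and the machine ranks rules by increasing level. By Lemma 4.5(ii), each pattern is a single pair $(b,P)$. On finding it, the machine increases the level of $b$ by one.

Let $\operatorname{rank}(r)\in[t]$ be the position of $r$ in $\kappa$, with 1 the highest. We claim that levels never exceed ranks. When $b$ is demoted, $\kappa$ ranks some $r\in P$ above $b$. Just before the demotion, therefore,

$$\operatorname{level}(b)\le\operatorname{level}(r)\le\operatorname{rank}(r)<\operatorname{rank}(b),$$

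which preserves the claim. So there are at most $t(t-1)/2$ demotions, and at most $t$ other mistakes. □

**Invented contexts.** A machine that chooses its own contexts could learn $\kappa_A$ by testing one cell at a time. We prevent this with extra rules. They must handle partial contexts, and contexts that assert the contested atoms directly.

Fix $w=2$ and a set $\Phi$ of clauses that includes a negative one. The *code* of a clause $K$ is the assignment to $m$, $d_1$, $d_2$ and the $a_c$ that makes $x_K$ true and the remaining atoms false. Suppose that a circuit with $g$ gates of fan-in at most two accepts exactly the codes of $\Phi$. Let $V$ consist of the input atoms and one atom per gate. For $K\in\Phi$, let $\xi_K$ be its code extended by the correct gate values. We identify assignments with sets of literals.

The gate-by-gate encoding [Tseitin, 1968] gives a set $\Gamma$ of $O(g)$ conjunctions, each of at most three literals, such that the $\xi_K$ are exactly the assignments to $V$ satisfying none of them. Define $\kappa_A^\Phi$ by adding the following to the top rules of $\kappa_A$, in a fixed order, for all $v\in V$, $\gamma\in\Gamma$ and $j\in\{1,2\}$:

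$$\top\rightsquigarrow v,\qquad m\wedge\gamma\rightsquigarrow p_j,\qquad \neg m\wedge\gamma\rightsquigarrow\neg p_j,$$

$$m\wedge\neg p_{3-j}\rightsquigarrow p_j,\qquad \neg m\wedge p_{3-j}\rightsquigarrow\neg p_j .$$

There are $O(N+g)$ rules, with at most four literals per body. Only $p_1$ and $p_2$ are contested.

For an arbitrary context $x$, let $\xi(x)$ make $v\in V$ false exactly when $\neg v\in x$. Say that $x$ *tests* $K\in\Phi$ if $\xi(x)=\xi_K$. A context tests at most one clause.

**Lemma 4.7** *There is a function $f^\circ(x,y)$, computable in polynomial time from the circuit, $x$ and $y$, with the following properties.*

*(a) The canonical coach of $\kappa_A^\Phi$ replies $f^\circ(x,y)$ unless $x$ tests a clause that $A$ violates.*

*(b) If $h$ is a knowledge base and $f^\circ(\xi_K,\tilde\sigma_h(\xi_K))$ is ✓ for all $K\in\Phi$, then $A_h$ satisfies $\Phi$.*

**Proof:** (a) Suppose $x$ tests no clause violated by $A$. Put $S=x\cup\xi(x)$, and define $\lambda_j$ from the value of $m$ in $\xi(x)$. The rules $\top\rightsquigarrow v$ have no opponents, so all of $S$ is concluded.

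A rule whose body has a literal that is false under $\xi(x)$ is not $S$-live. Indeed, a false negative literal has no argument, and a false atom $v$ can be derived only by a rule whose head conflicts with $\neg v\in x$. In particular, no top rule with a head $\bar\lambda_j$ is $S$-live.

We claim that the conclusions are $S$ together with those $\lambda_j$ for which $x$ does not mention $p_j$. By consistency, it suffices to show that these $\lambda_j$ are concluded.

- Suppose $x$ mentions $p_1$ or $p_2$, or $\xi(x)$ satisfies a member of $\Gamma$. Then each such $\lambda_j$ is the head of a top rule with body in $S$, and this rule wins.
- Otherwise $x$ mentions neither atom and tests a clause that $A$ satisfies. The proof of Lemma 4.3(a) applies, starting from $S$.

So the conclusions and the explanation do not depend on $A$.

As in Lemma 4.3(b), the reply could depend on $A$ only through a counterargument for some $\lambda_j\notin x$ that has no live argument with a top crown. The first case above supplies such an argument. In the second case a link supplies one, unless the tested clause is a positive clause $\{c\}$ in row $j$. Then the counterargument's crown is $\alpha_c$, whose priorities are the same for every $A$ containing $c$. Hence all these $A$ give the same reply, which we call $f^\circ(x,y)$.

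To compute $f^\circ$, run the canonical coach with $A$ the full grid if $x$ tests a positive clause, and with $A=\emptyset$ otherwise. An argument has at most four rules with heads on $p_1,p_2$, and hence bounded size. So all arguments can be enumerated in polynomial time.

(b) By (a) and Lemma 4.2, the explanation of $h$ in each $\xi_K$ is that of any $\kappa_A^\Phi$ with $A$ satisfying $K$. The negative clause shows that $h$ contains $\beta_1$ and $\beta_2$. For each $K\in\Phi$, some rule of this explanation with a head $\lambda_j$ wins over $\xi_K$ in $h$. No top rule with such a head has its body in $\xi_K$. So the winner is some $\alpha_c$ or $\beta_j$, and the proof of Lemma 4.3(c) shows that $A_h$ satisfies $K$. □

**Theorem 4.8** *Let the machine also ask about contexts of its own choice. For every $N\geq2$ there is a set of $t=O(N)$ rules, with two contested atoms, such that the following holds. For every deterministic machine, some linear order, with its canonical coach and some environment, forces*

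$$(\text{mistakes})+(\text{questions about contexts not yet presented})\ \ge\ 2^{N-2}-1 .$$

**Proof:** Take $\Phi$ from Theorem 4.4 with $w=2$. Apart from two explicit codes and a constant number of fixed values, its codes are described by two conditions. For positive clauses, $a_{(1,u)}\ne a_{(2,u)}$ for all $u$. For negative clauses, $a_{(1,u)}=a_{(2,u)}$ for all $u$, with exactly one true column. A circuit with $O(N)$ gates checks this.

Since $\Phi$ is unsatisfiable, Lemma 4.7(b) gives every $h$ a context $\xi_K$ on which $f^\circ$ objects. The environment presents this context, and the reference run answers all questions by $f^\circ$. Every round of that run is a mistake.

Its first $2^{N-2}-1$ counted events involve at most that many contexts. Each tests at most one clause, which is violated by at most one of the $2^{N-2}$ targets. For a remaining target, Lemma 4.7(a) shows that the real run agrees with the reference run through these events. □

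**Random contexts.** Recall Definition 4.1 of Michael [2019]. An *efficient conformant learner* receives $\varepsilon$ and $\delta$. It asks questions about contexts that it draws from an unknown distribution $D$, or chooses itself. Its running time is polynomial in $1/\varepsilon$, $1/\delta$, the size of the contexts, and the size of the coach's description. With probability at least $1-\delta$, it returns a hypothesis whose prediction receives ✓ with probability at least $1-\varepsilon$ under $D$.

We take a coach's description to include $\kappa$, and to be just $\kappa$ for a canonical coach. Call the learner *proper* if it returns a knowledge base $h$, which predicts $\tilde\sigma_h(x)$.

**Theorem 4.9** *The following are equivalent.*

*(i) NP = RP.*

*(ii) There is an efficient proper conformant learner for all coaches of linear knowledge bases.*

*(iii) There is such a learner for the canonical coaches of linear knowledge bases with two contested atoms and at most four literals per body, when it is told the rules.*

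**Proof:** Clearly (ii) implies (iii).

*(iii) implies (i).* Let $\psi$ be a 3-CNF formula over $z_3,\dots,z_N$. Represent $z_u$ by the cell $(1,u)$ and $\neg z_u$ by $(2,u)$. Let $\Phi$ contain:

- the positive clauses $\{(1,1)\}$ and $\{(2,2)\}$;
- each column, as a negative clause;
- for each clause of $\psi$, the positive clause formed by its cells together with $(2,1)$ and $(1,2)$.

A satisfying assignment of $\psi$ gives a set satisfying $\Phi$: take the cells of the true literals, with $(1,1)$ and $(2,2)$. Conversely, a set $A$ satisfying $\Phi$ has at most one cell per column, and omits $(2,1)$ and $(1,2)$. Making $z_u$ true exactly when $(1,u)\in A$ then satisfies $\psi$.

The codes of $\Phi$ are recognized by a circuit of polynomial size. Run the learner for its polynomial time bound, with $D$ uniform on the $\xi_K$, $\varepsilon=1/(2|\Phi|)$ and $\delta=1/3$. Answer all its questions by $f^\circ$. Accept if it returns a knowledge base $h$ for which $A_h$ satisfies $\Phi$.

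An unsatisfiable $\psi$ is never accepted. If $\psi$ is satisfiable, fix $A$ satisfying $\Phi$. By Lemma 4.7(a), $f^\circ$ is the canonical coach of $\kappa_A^\Phi$ on *every* question. With probability at least $2/3$, the learner's output receives ✓ on every $\xi_K$, and by Lemma 4.7(b) we accept. So 3-SAT is in RP.

*(i) implies (ii).* If NP = RP, then NP search problems can be solved in randomized polynomial time, with exponentially small failure probability. Suppose first that a bound $t$ on the number of rules is known. Draw $O((t\log (t+1)+\log(1/\delta))/\varepsilon)$ contexts, obtain their explanations by Lemma 4.2, and collect all their rules.

Now search for an order $h$ of the known rules that realizes no pattern found so far, and has $I_h(x)\supseteq I_\kappa(x)$ for every sampled $x$. This is an NP search problem, and the order of $\kappa$ is a solution. To see this, note that the winning rules of Lemma 4.1(d) are all known. They still win when other rules are deleted, so Lemma 4.1(c) applies along the listing.

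If $h$ errs on a sampled context, Lemma 4.5(i) yields a new rule or a new pattern $\{(r,\{b\})\}$, and we search again. After at most $t+t^2$ repetitions, $h$ is correct on the sample. It is one of at most $(t+1)^t$ ordered subsets of $\varrho$. A union bound therefore gives error at most $\varepsilon/4$, with the required confidence.

If no bound is known, try $t=2^i$ for $i=1,2,\dots$, allowing failure probability $\delta/2^{i}$ in stage $i$. Estimate each result's error on fresh contexts to within $\varepsilon/4$, and stop when the estimate is at most $\varepsilon/2$. Unless some stage fails, the returned error is below $\varepsilon$, and the process stops by the first stage in which $2^i\geq|\varrho|$. □

## 5 Further Questions and Limitations

The lower bounds locate the difficulty in representing the user's explanations as a knowledge base. In Theorem 4.4, the simple predictor $x_K\mapsto y_K$ is correct on all but one of the contexts $x_K$ with $K\in\Phi$, whichever target the user holds. No knowledge base computes that predictor.

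Three features of the setting matter. First, the protocol requires the user's explanation, and agreement on conclusions alone does not suffice. Second, the protocol leaves tie-breaking open. Our bounds hold for the canonical coach, and we do not claim them for every coach. Third, our upper bounds use follow-up questions and a priority between every two conflicting rules. The lower bounds remain valid if follow-up questions are forbidden or more general priorities are allowed.

Several quantitative questions remain: (i) the true size of the lower-order term in $\log_2M(t)$; (ii) the base of the exponent for exactly two contested atoms, which lies between $\sqrt2$ and $2$; and (iii) whether inventing contexts lowers the base below $2$.

## References

[Alon et al., 2026] N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579.

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4).

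[Braverman et al., 2026] M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535.

[Dung, 1995] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2).

[Governatori et al., 2004] G. Governatori, M. J. Maher, G. Antoniou, and D. Billington. Argumentation semantics for defeasible logic. *Journal of Logic and Computation*, 14(5).

[Governatori et al., 2012] G. Governatori, F. Olivieri, S. Scannapieco, and M. Cristani. Revision of defeasible logic preferences. arXiv:1206.5833.

[Hegedüs, 1995] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*.

[Hellerstein et al., 1996] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5).

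[Helmbold et al., 1990] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5(2).

[Lehtonen et al., 2024] T. Lehtonen, D. Odekerken, J. P. Wallner, and M. Järvisalo. Complexity results and algorithms for preferential argumentative reasoning in ASPIC+. *KR*.

[Markos et al., 2022] V. Markos, M. Thoma, and L. Michael. Machine coaching with proxy coaches. *CEUR Workshop Proceedings*, 3208.

[Michael, 2019] L. Michael. Machine coaching. *IJCAI Workshop on Explainable Artificial Intelligence*.

[Pitt and Valiant, 1988] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4).

[Tseitin, 1968] G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*.
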